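# Certified Metric Forest Completion with Nearly the Fewest Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many representative points it takes to prove that a spanning tree solves metric forest completion (MFC). Veldt et al. (2026) complete a $t$-component forest on $n$ points using only edges incident to representatives, and they bound the approximation factor using distances inside components. We first determine the best bound that the same queries support. We then let $\kappa$ be the fewest representatives that rule out every unqueried edge, when chosen with full knowledge of the metric. Our main algorithm has no such knowledge, yet it finds and certifies an exactly optimal completion with $O(\kappa\log n\log t)$ representatives in expectation on every instance. The factor $\log n\log t$ is optimal for polynomial-time algorithms unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and it is unconditionally optimal up to $O(\log\log t)$. We also obtain competitive guarantees for approximate certificates, and for exact metric minimum spanning trees with no initial forest.

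## 1 Introduction

In the metric minimum spanning tree (MST) problem, edge weights come from evaluating a distance function on pairs of points. For objects such as strings or graphs these evaluations can be the dominant expense, and $\Omega(n^2)$ of them are needed in the worst case even for a constant-factor approximation (Indyk, 1999).

Veldt et al. (2025) proposed starting from a predicted forest with $t$ components. *Metric forest completion* asks for the lightest spanning tree containing that forest. Veldt et al. (2026) gave an algorithm, MultiRepMFC, that labels some points as representatives and considers only the edges incident to them. It reports an instance-specific approximation bound $\alpha\le 2$, which a user can compute without knowing the optimum. The authors choose representatives to make $\alpha$ small, and they measure how quickly $\alpha$ approaches the true ratio as the budget grows.

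**Our contributions: optimal certificates and competitive representatives.** The bound $\alpha$ ignores all the queried distances between components, and it reaches 1 only when every point is a representative. What can the queried distances actually prove? If a few well-placed representatives would prove optimality, can we do nearly as well without knowing where they are?

We answer the first question exactly (Theorem 2). For the second, we compare against $\kappa$, the size of the smallest set of representatives whose distances show that no other edge belongs to an optimal completion.

- An optimal completion and a certificate for it can be found with $O(\kappa\log n\log t)$ representatives in expectation (Theorem 4). Exact MFC therefore takes $\tilde O(n\kappa)$ distance queries on every instance.
- Any algorithm that explores the metric through representatives loses a factor $\Omega(\log n\log t/\log\log t)$. Polynomial-time algorithms lose $\Omega(\log n\log t)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 7).
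- A second algorithm gives approximate certificates. Within $O(k\log^2 n/\varepsilon)$ added representatives, it bounds the error of its current tree within a factor $1+\varepsilon$ of what any $k$ representatives could prove about that tree (Theorem 9).

Our exact algorithm also extends to the empty forest. This shows that no prediction can save more than a factor $O(\log^2 n)$ in queries for an algorithm that certifies an MST through representatives (Corollary 6).

Choosing representatives turns out to be a covering problem in which we cannot tell whether an element is covered, because that depends on the optimal tree we are looking for. Our algorithm works from two orderings that are observable even though coverage is not.

## 2 Preliminaries and Related Work

Let $(\mathcal X,d)$ be a metric space on $n$ points. For a pair $e=(x,y)$ we write $d(e)=d(x,y)$. Weight functions extend to sets by summation.

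**Metric forest completion.** The initial forest has edge set $E_t$ and components $P_1,\dots,P_t$, where $t\ge2$. A *cross pair* has endpoints in different components. We view cross pairs as parallel edges of the *coarsened graph*, which has one node per component. A *completion* is a spanning tree of this graph, and MFC asks for a completion $M$ minimizing $d(E_t)+d(M)$.

The *bottleneck value* $\tau(e)$ of a cross pair is the least $s$ such that cross pairs of weight at most $s$ connect its two components. We use three standard facts.

1. A cross pair belongs to some optimal completion exactly when $d(e)=\tau(e)$.
2. In any optimal completion, $\tau(e)$ is the largest weight on the path between the components of $e$.
3. If ties are broken by a fixed order, the lightest pair across any cut of the coarsened graph belongs to the unique optimal completion.

**Existing MFC approximation.** For nonempty $R\subseteq\mathcal X$, let $E_R$ be the set of pairs with an endpoint in $R$. MultiRepMFC returns the lightest completion inside $E_R$, whose weight we denote by $U(R)$. When $R$ meets every component, Veldt et al. (2026, Theorem 1) prove that its approximation factor is at most
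$$\alpha(R)=1+\frac1{d(E_t)}\sum_{i=1}^t\max_{x\in P_i}\min_{r\in R\cap P_i}d(x,r).$$

**Query model.** To *promote* a point is to add it to $R$ and query its distances to all points. A *representative algorithm* learns the weights of cross pairs only through promotions, which may be adaptive and randomized. Our lower bounds give it all distances inside components for free, although our algorithms do not need this. A metric is *consistent* if it agrees with $d$ on $E_R$ and inside every component.

**Pivots and covering problems.** Bounding distances through fully queried points, called pivots, is classical in metric search (Micó et al., 1994). Hetland (2020) proves that the pivot bound is tight for a single unknown distance, and shows that optimal pivot selection for range search, given all distances, is equivalent to dominating set.

The closest algorithmic work is that of Sen and Muralidhara (2010). They give an $O(\log^2 n)$-competitive algorithm for set cover when sets and elements must be queried. They apply it to network discovery by observing that querying both ends of a pair reveals every vertex that certifies it. We use the same observation. In our setting, however, those queries reveal only a ranking of the points, with an unknown cutoff $\tau(e)$.

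Our exact algorithm combines Borůvka's algorithm (1926), Clarkson's reweighting (1995), and the learn-or-cover principle of Gupta et al. (2021). Our approximate algorithm uses weight doubling and rounding from online set cover (Alon et al., 2009). The binary tree in our lower bound comes from the hardness proof for online set cover in Korman (2004). We have no arrival order to impose, so we create one using hidden edges. Levin (2026) recently proved an unconditional bound of a similar shape for online set cover, which we do not use. Competitive MST algorithms are also known for the model in which each edge has its own uncertainty interval (Erlebach et al., 2008). There a query says nothing about the weights of other edges.

## 3 Certified MFC Algorithm

### 3.1 Best certificate for fixed $R$

For $e=(x,y)$, define
$$\delta_r(e)=|d(r,x)-d(r,y)|,\qquad \ell_R(e)=\max_{r\in R}\delta_r(e).$$
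The triangle inequality gives $\ell_R\le d$, with equality on $E_R$. Let $L(R)$ be the minimum $\ell_R$-weight of a completion. We first show that these lower bounds can be attained on a whole completion at once.

**Lemma 1.** *Let $F$ be a forest in the coarsened graph, and choose $c(e)\in[\ell_R(e),d(e)]$ for each $e\in F$. Let $H$ be the graph on $\mathcal X$ consisting of $E_R$ and all pairs inside components, weighted by $d$, together with $F$, weighted by $c$. Every edge of $H$ is a shortest path in $H$.*

*Proof.* It suffices to show that no edge $(x,y)$ of a simple cycle is longer than the rest of the cycle. If the cycle avoids $R$, all its cross pairs lie in the forest $F$. It must therefore stay inside one component, where the triangle inequality applies.

Otherwise, the rest of the cycle is a path from $x$ to $y$ that contains some $r\in R$. Along any edge of $H$, the function $d(r,\cdot)$ changes by at most that edge's weight. The path therefore has length at least $d(r,x)+d(r,y)\ge d(x,y)$, which is at least the weight of $(x,y)$ in $H$. ∎

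**Theorem 2.** *The infimum of the optimal completion weight over consistent metrics is $L(R)$. Hence the best approximation bound for MultiRepMFC that follows from the observed distances is*
$$\alpha^*(R)=\frac{d(E_t)+U(R)}{d(E_t)+L(R)}.$$
*In particular, $\alpha^*(R)\le\alpha(R)$ whenever the latter is defined.*

*Proof.* Every consistent metric is at least $\ell_R$, so its optimum is at least $L(R)$. Conversely, apply Lemma 1 with $F$ a completion attaining $L(R)$ and $c=\ell_R$. Let $d_H$ be the resulting shortest-path distance. For $0<\eta\le1$, the function $(1-\eta)d_H+\eta d$ is a consistent metric, and the weight of $F$ tends to $L(R)$ as $\eta\to0$. The remaining claims hold because $d(E_t)$, $U(R)$ and $\alpha(R)$ are the same in all consistent metrics. ∎

The two bounds can be as far apart as possible. Take components $\{3i,3i+2\}$ on the real line, with their left points as representatives. Then $\alpha=2$. The leftmost representative already gives $\ell_R=d$, and $\alpha^*=1$.

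### 3.2 The Fewest Representatives Problem

Call $R$ *conclusive* if, in every consistent metric, every optimal completion lies in $E_R$. The Fewest Representatives problem asks for a smallest conclusive set, and $\kappa$ denotes its size.

Say that a point $r$ *settles* a cross pair $e$ if $r$ is an endpoint of $e$ or $\delta_r(e)>\tau(e)$. A set settles $e$ if one of its points does.

**Lemma 3.** *A set $R$ is conclusive exactly when it settles every cross pair, and in that case $L(R)=U(R)$. Conversely, $L(R)=U(R)$ implies that $R$ is conclusive, provided there is no tie $\delta_r(e)=\tau(e)$ with $r\notin e$.*

*Proof.* Let $M^*$ be an optimal completion, and suppose $R$ settles every cross pair. A pair $e\in M^*$ has $\delta_r(e)\le d(e)=\tau(e)$ for all $r$, so $M^*\subseteq E_R$. In any consistent metric, a cross pair outside $E_R$ is strictly heavier than every pair on the corresponding path of $M^*$. Thus $R$ is conclusive. Moreover $\ell_R\ge\tau$ on all cross pairs, so $M^*$ is optimal for $\ell_R$ and $L(R)=U(R)$.

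Suppose instead that $e$ is unsettled. Apply Lemma 1 with $F=\{e\}$ and $c(e)=\tau(e)$. The resulting metric is consistent, and every path through $e$ has length at least $\tau(e)$. No new pair has become lighter than $\tau(e)$, so $e$ belongs to an optimal completion of this metric. Since $e\notin E_R$, the set $R$ is not conclusive.

Finally, suppose $L(R)=U(R)$, so both equal $d(M^*)$. If $\ell_R(e)<\tau(e)$ for some $e$, exchanging $e$ into $M^*$ would give $L(R)<d(M^*)$. Hence $\ell_R\ge\tau$, and without ties every pair is settled. ∎

Without ties, then, $\kappa$ is exactly the fewest representatives for which $\alpha^*=1$. Section 3.4 shows why ties have to be treated this way.

**Reweighting with unknown cutoffs.** Our algorithm grows a set $M$ of optimal pairs. A *group* is a connected component of $E_t\cup M$, and $\partial C$ is the set of pairs with exactly one endpoint in group $C$. A pair is *known* if its distance has been queried. Its *key* is $d(e)$ if it is known and $\ell_R(e)$ otherwise. Ties between pairs are broken by a fixed order.

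Algorithm 1 performs one round of merging. The parameter $k$ is a guess for $\kappa$. The parameter $m$ permits some individual distance queries, and is zero for a representative algorithm.

---

**Algorithm 1** Round$(k,m)$

Set $a=100k$ and $\Phi=\lceil17\ln n\rceil$. Set $p(x)=1$ for each point $x$, and $u_C(e)=1$ for each group $C$ and each $e\in\partial C$. Perform $\Phi$ *phases*, each consisting of these steps:

1. Let $\mu$ be the distribution that picks a uniform group $C$ and then a pair in $\partial C$ with probability proportional to $u_C$.
2. Repeat $a$ times: draw $e\sim\mu$ and promote its endpoints. List all points, with these endpoints first and the rest by decreasing $\delta_r(e)$. Double $p$ on the longest prefix of weight at most $p(\mathcal X)/(2a)$.
3. Promote $16a$ points drawn independently in proportion to $p$. Query $20m$ pairs drawn independently from $\mu$.
4. For each group $C$, list the unknown pairs of $\partial C$ by increasing key. Double $u_C$ on the longest prefix of weight at most $u_C(\partial C)/4$.

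After the last phase, each group $C$ selects the pair of smallest key in $\partial C$. Add to $M$ every selected pair that is known.

---

The list in Step 2 is available because promoting both endpoints of $e$ reveals $\delta_r(e)$ for every $r$.

The full algorithm, CertMFC, starts with $R=M=\emptyset$. For $k=1,2,4,\dots$ it runs Round$(k,0)$ a total of $\lceil4\ln(4t)\rceil$ times, stopping as soon as one group remains.

**Theorem 4.** *CertMFC returns an optimal completion and a set $R$ with $\alpha^*(R)=1$. It runs in expected polynomial time, and $\mathbb E|R|=O(\kappa\log n\log t)$.*

The main step is to bound the progress made in one round.

**Lemma 5.** *Suppose a set $R^*$ of at most $k$ points settles all but at most $m$ cross pairs. In Round$(k,m)$, at least half of the groups select a known pair, in expectation.*

*Proof.* Let $\beta_j$ be the $\mu$-mass of pairs that are neither known nor settled by $R$ after Step 3 of phase $j$. We first prove that
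$$\mathbb E\sum_{j=1}^{\Phi}\beta_j\le\Phi/16.\tag{1}$$

Let $W(e)$ be the set of points settling $e$. It is a prefix of the list in Step 2. Call $e$ *useful* at a given moment if $R^*$ settles it and $p(W(e))\le p(\mathcal X)/(2a)$. Drawing a useful pair doubles the weight of a point of $R^*$.

In one phase, $p(\mathcal X)$ grows by a factor of at most $(1+1/(2a))^a<2$. No weight ever exceeds $n2^\Phi$, so the round contains at most $k(\log_2n+\Phi)\le2k\Phi$ useful draws.

Call $e$ *thin* in phase $j$ if $p(W(e))\le p(\mathcal X)/(4a)$ at the end of Step 2. We split the pairs into three classes.

- *Thin pairs settled by $R^*$.* Let $\theta_j$ be their mass. Weights only increase and their total less than doubles, so these pairs were useful throughout Step 2. The mass of useful pairs before each of the $a$ draws was therefore at least $\theta_j$. Taking expectations gives $a\,\mathbb E\sum_j\theta_j\le2k\Phi$, that is, $\mathbb E\sum_j\theta_j\le\Phi/50$.
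- *Other pairs settled by $R^*$.* Step 3 misses $W(e)$ with probability at most $(1-1/(4a))^{16a}\le\exp(-4)<1/50$.
- *Pairs not settled by $R^*$.* There are at most $m$. If $m>0$, the expected mass left unqueried is at most $m\max_{x\ge0}x\exp(-20mx)<1/50$.

Since $3/50<1/16$, this proves (1).

Now fix a group $C$, and let $s_C=\min_{e\in\partial C}d(e)$. A pair in $\partial C$ *blocks* $C$ if it is unknown and its key is at most $s_C$. The smallest key in $\partial C$ is at most $s_C$, so $C$ selects a known pair if nothing blocks it.

For $e\in\partial C$, any path between the components of $e$ crosses $\partial C$, so $s_C\le\tau(e)$. Blocking pairs are therefore unknown and unsettled. They also form a prefix of the list in Step 4.

Call a phase *bad* for $C$ if its blocking pairs hold more than a quarter of the weight $u_C(\partial C)$ when Step 4 begins. Phase $j$ is bad for at most a $4\beta_j$ fraction of the groups. By (1), the expected fraction of groups with at least $\Phi/2$ bad phases is at most $1/2$.

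Consider any other group. A pair that blocks it at the end has blocked it in every phase, and was doubled in every phase that was not bad. Its weight is at least $2^{\Phi/2}$. But
$$u_C(\partial C)\le n^2(5/4)^\Phi<2^{\Phi/2},$$
because $17\ln(4\sqrt2/5)>2$. So no pair blocks this group at the end. ∎

*Proof of Theorem 4.* Keys never decrease and never exceed true weights. A known pair with the smallest key across a cut thus stays smallest, both under all later keys and under $d$. Hence $M$ is always a forest, and at termination it is optimal for both $d$ and the final keys. With $m=0$, the keys equal $\ell_R$ and $M\subseteq E_R$. This gives $L(R)=U(R)=d(M)$.

Suppose $k\ge\kappa$, and a round takes the number of groups from $t'$ to $t''$. A pair is selected by at most two groups, so Lemmas 3 and 5 give $\mathbb E[t''-1]\le\frac34(t'-1)$. After $\lceil4\ln(4t)\rceil$ rounds, the algorithm is unfinished with probability at most $1/4$.

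The rounds for one value of $k$ promote $O(k\log n\log t)$ points. Once $k\ge\kappa$, each doubling of this cost is reached with conditional probability at most $1/4$. Summing the geometric series proves the bound on $\mathbb E|R|$. The same sum bounds the runtime, since a round takes $k\cdot\mathrm{poly}(n)$ time. ∎

When $t$ is large, it is wasteful to promote a point for the sake of one edge. The following benchmark charges such edges individually:
$$\pi=\min_{R\ne\emptyset}\Big(n|R|+\#\{\text{cross pairs not settled by }R\}\Big)\le n\kappa.$$

**Corollary 6.** *An optimal completion can be found with $O(\pi\log n\log t)$ distance queries in expectation. In particular, an exact metric MST can be found with no prediction using $O(\pi\log^2n)$ expected queries, where $\pi$ is defined for the empty forest.*

*Proof.* Run CertMFC with $m=nk$. Each phase makes $O(nk)$ queries, and Lemma 5 applies once $k\ge\pi/n$. The rest of the proof of Theorem 4 is unchanged. ∎

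Suppose an MST algorithm, helped by any prediction, promotes $k\ge1$ points, queries $m$ more pairs, and discards every other pair through a bound $\delta_r(e)>\tau(e)$. Then $\pi\le nk+m$. The corollary matches its query count within $O(\log^2n)$ without the prediction.

### 3.3 Tight instances

A representative algorithm has *ratio* $f(n,t)$ if, on every instance, it returns an optimal completion with probability at least $2/3$ and promotes at most $f(n,t)\,\kappa$ points in expectation. It need not produce a certificate.

**Theorem 7.**

*(a) For all large $n$ and all $t=2^h+1\le n^{1/11}$ with integer $h\ge0$, every representative algorithm has ratio $\Omega(\log n\log t/\log\log(4t))$.*

*(b) For some constant $c>0$, no representative algorithm running in expected polynomial time has ratio $c\log n\log t$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

**Construction.** Fix a family $\mathcal S$ of subsets of a ground set $\mathcal V$, and a positive integer $K$. Put
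$$q=\lfloor(h+1)K/10\rfloor,\qquad B=(h+1)2^h.$$
Take a complete binary tree of depth $h$, and regard each node as lying below itself. A node $v$ at depth $i$ has value $s(v)=1+i/(h+1)$. The instance has a point $o$ and, for each leaf $z$, the following points:

- a set $A_z$ with one *set point* for each member of $\mathcal S$;
- a set $Y_z$ of at least $101q$ points;
- for each node $v$ on the path from the root to $z$, a set $P_{z,v}$ containing $101q$ copies of every element of $\mathcal V$ and one *blank* point.

The names of the points within each $P_{z,v}$ are permuted independently and uniformly. Each $P_z=\bigcup_vP_{z,v}$ is a component, and all remaining points form one more component. The trees on the components are fixed in terms of the names.

Choose a uniform leaf $z^*$, and let $v(z)$ be the deepest common ancestor of $z$ and $z^*$. Let $x_z$ be the blank of $P_{z,v(z)}$, and choose $y_z\in Y_z$ uniformly. Distinct points are at distance 10, with these exceptions:

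| Pair | Distance |
|---|---|
| $o$ and a set point | $20$ |
| $o$ and a point of $P_{z,v}$ | $10+s(v)$ |
| the set point for $S$ in $A_{z'}$ and a copy in $P_{z,v}$ of an element of $S$, if $z'$ is below $v$ | $20$ |
| a point of $P_z\cup Y_z$ and a point of $P_{z'}\cup Y_{z'}$, if $z\ne z'$ | $20$ |
| the *short pair* $(x_z,y_z)$ | $s(v(z))$ |

The short pairs are disjoint, and all other distances lie in $[10,20]$. The distances from $o$ to $x_z$ and $y_z$ differ by exactly $s(v(z))$, and any other third point is equidistant from the two. So this is a metric. The short pairs form its unique optimal completion.

We claim that
$$\kappa\le k+B+1\quad\text{whenever $k$ members of $\mathcal S$ cover $\mathcal V$.}\tag{2}$$
Promote $o$, all $B$ blanks, and the set points in $A_{z^*}$ for the cover. Every remaining cross pair has the form $(x,y)$ with $x$ a copy of an element in some $P_{z,v}$, and its bottleneck value is less than 2. There are four cases.

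- If $y$ is a set point, $o$ settles the pair.
- If $y\in P_{z'}\cup Y_{z'}$ with $z'\ne z$, then $x_z$ settles it.
- If $y\in Y_z$ and $v$ is deeper than $v(z)$, then $o$ settles it, since $s(v)>s(v(z))=\tau(x,y)$.
- Otherwise $y\in Y_z$ and $z^*$ is below $v$, so a point of the cover settles it.

This proves (2). Say that a run *meets a small cover* if $\mathcal V$ is covered by at most $K$ of the sets whose set points it promotes.

**Lemma 8.** *Suppose every algorithm making at most $q$ promotions meets a small cover with probability at most $0.01$. Then every algorithm making fewer than $q$ promotions returns the optimal completion with probability at most $1/2$. The family $\mathcal S$ may be random, independently of the other choices.*

*Proof.* Suppose an algorithm does better. Let it finally promote an endpoint of its output that lies in some $P_{z,z}$, if there is one. It now makes at most $q$ promotions, and promotes $x_{z^*}$ with probability greater than $1/2$.

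Call a node *solved* once the promoted set points at leaves below it cover $\mathcal V$. Ancestors of solved nodes are solved. Call a promotion *lucky* if it picks the blank of some $P_{z,v}$ while $v$ is unsolved, or picks some $y_z$ before $x_z$.

Condition on $\mathcal S$, on $z^*$, and on a history with no lucky promotion. If $v$ is unsolved, some element is still uncovered there. Exchanging the names of the blank of $P_{z,v}$ and an unpromoted copy of that element in $P_{z,v}$ preserves the history. There are at least $100q$ such copies. Likewise, until $x_z$ is promoted, $y_z$ is uniform among at least $100q$ unpromoted points. The next promotion is thus lucky with probability at most $1/(100q)$.

Let $\mathcal G$ be the event that no promotion is lucky and no small cover is met. Then $\Pr[\mathcal G]\ge0.98$. With probability at least $0.48$, the event $\mathcal G$ holds and $x_{z^*}$ is promoted. In that case $z^*$ is solved, so more than $K$ points of $A_{z^*}$ are promoted.

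Let $v_i$ be the ancestor of $z^*$ at depth $i$, and fix $i<h$. Consider an auxiliary run with the same coins, on the metric obtained by resetting the short pairs of leaves below $v_i$ to 10. Given $v_i$, this run is independent of which child is $v_{i+1}$.

The two runs agree until an endpoint of a reset pair is promoted. If that first happens while $v_i$ is unsolved, the promotion is lucky. On $\mathcal G$, the runs therefore agree through the $K$th promotion of a set point below $v_i$, or to the end if there is no such promotion.

It follows that the auxiliary run promotes at least $K$ set points below $v_i$ with probability at least $0.48$. By independence, with probability at least $0.24$ it does so and at least half of the first $K$ lie below the sibling of $v_{i+1}$. The real run thus promotes at least $K/2$ set points below that sibling with probability at least $0.22$.

The $h$ sibling subtrees and the leaf $z^*$ are disjoint. The expected number of promotions is therefore at least $0.11hK+0.48K>q$, a contradiction. ∎

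*Proof of Theorem 7(a).* Let $N=\lfloor\sqrt n\rfloor$ and $K=\lfloor B\ln N/(2\ln(h+2))\rfloor$. Appendix A constructs a random family of $N$ sets on $N$ elements that satisfies the hypothesis of Lemma 8 and always has a cover of size $8B$. The instance needs $O(BqN)=o(n)$ points, and we enlarge one $Y_z$ to reach $n$. By (2), $\kappa\le10B$.

Suppose an algorithm makes at most $q/20$ promotions in expectation. Stopping it before its $q$th promotion leaves success probability at least $2/3-1/20>1/2$, contradicting Lemma 8. Its ratio is therefore at least
$$\frac{q}{200B}=\Omega\!\left(\frac{(h+1)\log n}{\log(h+2)}\right).\qquad∎$$

*Proof of Theorem 7(b).* We use the gap hardness of set cover (Raz and Safra, 1997). For some $c_0>0$, given $k_0$ and an instance with $N$ sets and elements in total, it is NP-hard to distinguish whether $k_0$ sets suffice or more than $c_0k_0\ln N$ are needed.

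Choose any $h$ with $2^h\le N$. Apply our construction to the disjoint union of $B$ copies of the instance, with $k=Bk_0$ and $K=\lfloor c_0k\ln N\rfloor$. This gives $n=N^{O(1)}$. Simulate the algorithm, stopping before its $q$th promotion or at 100 times its expected time bound. Accept if it returns the short pairs.

If $k_0$ sets suffice, then $\kappa\le3k$ by (2). For small enough $c$, the algorithm makes at most $q/20$ promotions in expectation, so we accept with probability at least $2/3-1/20-1/100>0.6$. In the other case no small cover exists, and Lemma 8 bounds the acceptance probability by $1/2$. Repeating the test gives $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

### 3.4 Approximate certificates

An instance may have large $\kappa$ and still admit a good approximate certificate with few representatives. Define $L_k=\max_{1\le|R|\le k}L(R)$. By Theorem 2, this is the strongest lower bound on the optimum that any $k$ representatives can prove. We now compete with $L_k$ without knowing $k$.

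---

**Algorithm 2** Refine$(R)$

Start from any nonempty $R$. Set $p(x)=1/(2n)$ for every point, and $\lambda=\lceil10\ln n\rceil$. While $L(R)<U(R)$:

1. Let $\hat M$ attain $U(R)$, and let $\check M=\{e_1,\dots,e_{t-1}\}$ attain $L(R)$. For $D\subseteq\check M$, let $f(D)$ be $U(R)$ minus the least $\ell_R$-weight of a completion inside $\hat M\cup D$. Put $g(e_i)=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\})$.
2. Draw $e\in\check M$ in proportion to $g$, and record $s=\ell_R(e)$. Promote the endpoints of $e$, and let $W=\{r:\delta_r(e)>s\}$.
3. If $0<p(W)\le1$, promote $\lambda$ points drawn independently from $W$ in proportion to $p$, and then double $p$ on $W$.

---

**Theorem 9.** *Each iteration of Refine promotes $O(\log n)$ points. For any $k\ge1$ and $\varepsilon\in(0,1]$, with probability $1-O(1/n)$, all but $O(k\log n/\varepsilon)$ iterations begin with*
$$U(R)-L(R)\le(1+\varepsilon)\,\big(U(R)-L_k\big).\tag{3}$$

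*Proof.* An iteration promotes at most $\lambda+2$ points. The least $\ell_R$-weight of a completion inside $\hat M\cup D$ equals
$$\int_0^\infty\Big(t-1-\operatorname{rank}\{e\in\hat M\cup D:\ell_R(e)\le s\}\Big)\,ds,$$
where rank is the size of a largest forest in the coarsened graph. Thus $f$ is monotone and submodular, with $f(\emptyset)=0$. It follows that $g\ge0$, that $g(\check M)=U(R)-L(R)$, and that $g(D)\le f(D)$ for every $D$. A drawn pair has $f(\{e\})>0$ and so lies outside $E_R$. Hence there are at most $n$ iterations.

Every set $W$ is disjoint from $R$ at the start of its iteration. It also belongs to the fixed family of at most $n^3$ sets of the form $\{r:\delta_r(e)>\delta_{r'}(e)\}$. Fix $W'$ in this family. When Step 3 increases $p(W')$ by $\Delta=p(W\cap W')$, its draws miss $W'$ with probability at most $\exp(-\lambda\Delta)$. Therefore
$$\mathbf 1[W'\cap R=\emptyset]\,\exp(\lambda p(W'))$$
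is a nonnegative supermartingale, starting at no more than $\exp(\lambda/2)$. It ever exceeds $\exp(\lambda)$ with probability at most $n^{-5}$. By a union bound, with probability at least $1-n^{-2}$ every iteration has $p(W)\le1$. In that event, each point lies in $W$ at most $\log_2n+2$ times.

Let $R^*$ attain $L_k$, and consider an iteration violating (3). Put $D=\{e\in\check M:\ell_{R^*}(e)\le\ell_R(e)\}$. Since $\ell_R\ge\ell_{R^*}$ on $\hat M\cup D$,
$$g(D)\le f(D)\le U(R)-L_k<g(\check M)/(1+\varepsilon).$$
With conditional probability at least $\varepsilon/2$, the drawn pair lies outside $D$, and then $W$ meets $R^*$. In the event above, this happens at most $k(\log_2n+2)$ times. A Chernoff bound completes the proof. ∎

**Limits on the benchmarks.** Let one component be a set $P$ and the other $Y\cup\{o\}$, with $|P|=|Y|$. Put $o$ at distance 11 from every point of $P$. Give one uniformly random pair $(x^*,y^*)\in P\times Y$ distance 1, and give all other pairs distance 10.

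The set $\{o,x^*\}$ has $L=U=1$. Yet all promotions other than $x^*$ and $y^*$ return predictable answers, so finding a completion lighter than 10 takes $\Omega(n)$ of them. Thus the strict inequality in the definition of settling is necessary for Theorem 4. For the same reason, the right side of (3) cannot be replaced by a multiple of $\min_{|R^*|\le k}(U(R^*)-L(R^*))$.

### 3.5 Runtime analysis

Let $\mathtt Q_{\mathcal X}$ be the time for one distance query. Updating all keys takes $O(n^2)$ arithmetic operations per promotion, and the sorting in Step 4 takes $O(n^2\log n)$ per phase. CertMFC therefore has expected runtime $\tilde O(\kappa n\,\mathtt Q_{\mathcal X}+\kappa n^2)$.

The savings are thus in distance evaluations, while the arithmetic remains at least quadratic. Also, $\kappa$ can be $\Omega(n)$, as it is for a uniform metric with balanced components. This agrees with the $\Omega(n^2)$ worst-case query bound for exact MFC (Veldt et al., 2025).

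## 4 Conclusions and Discussion

The distances that MultiRepMFC queries to build a tree also give a sharp lower bound on the optimum. We have shown how to choose representatives for this bound nearly as well as an observer who knows the entire metric. For exact completion in polynomial time, the best competitive ratio is $\Theta(\log n\log t)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

One open question is whether unlimited computation can save the remaining $\log\log t$ factor. Another is how well one can compete with certificates that chain together individually queried distances, which the benchmark $\pi$ does not cover. We have not run experiments, and it would be useful to measure $\kappa$ and $\alpha^*$ on real data.

## A Planted Set System for the Unconditional Lower Bound

We use the parameters from the proof of Theorem 7(a), together with
$$j=4B,\qquad k=2j,\qquad \rho=\frac{\ln(h+2)}{j}\le\frac14,\qquad\eta=\frac1{h+2}.$$
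Then $K=\lfloor\ln N/(8\rho)\rfloor$ and $(1-\rho)^j\le\eta\le1/2$. Since $t\le n^{1/11}$, we have $qk\le\sqrt N/20$ for large $n$.

Define an $N\times N$ incidence matrix whose rows are sets and whose columns are elements. Choose a uniform set $I$ of $k$ *planted* rows. Given $I$, the columns are independent. Each consists of independent Bernoulli$(\rho)$ entries, conditioned on having a 1 in a planted row. The planted rows thus form a cover of size $8B$.

Fix the algorithm's coins and the other random choices in the construction. Each promotion can then be answered by reading at most one row or column. It suffices to show that, in $q$ adaptive reads, the rows read include a cover of size at most $K$ with probability $o(1)$. We may assume that no read is repeated.

**Distribution of the answers.** Condition on $I$ and on a history in which $i<j$ planted rows have been read.

When a row is read, its unseen entries are independent. Each is 1 with probability $\rho$, unless the row is planted and no earlier planted row has a 1 in that column. In that case the probability is
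$$\frac{\rho}{1-(1-\rho)^{k-i}}\le2\rho.\tag{4}$$
This distribution depends on $I$ only through which of the rows requested so far are planted.

When a column is read, its unseen entries are independent Bernoulli$(\rho)$ variables, possibly conditioned on an event of probability at least $1-\eta$.

**Few planted rows are read.** Fix a set $J$ of $j$ times among the $q$ reads. We bound the probability that the first $j$ requests for planted rows occur at these times.

Consider a simulated run that does not involve $I$. It answers row reads as if exactly the rows requested at times in $J$ were planted, and it answers column reads with no conditioning. For every $I$, each history leading to the event in question is at most $(1-\eta)^{-q}$ times as likely in the real run as in the simulation. In the simulation, $j$ distinct rows requested at times in $J$ all belong to $I$ with probability at most $(k/N)^j$.

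We have $(1-\eta)^{-q}\le\exp(q/(h+1))\le\exp(K/10)\le N^{j/4}$. Summing over at most $q^j$ choices of $J$, the probability of requesting $j$ planted rows is at most
$$(qk/N)^j\,N^{j/4}\le N^{-j/4}\le1/N.$$

**The rows read contain no small cover.** Take independent uniform variables $\xi_{i,\omega}\in[0,1]$ for $1\le i\le q$ and each element $\omega$. By (4), we can generate the run, up to the $j$th request for a planted row, so that the $i$th row read has a 1 in an unread column $\omega$ only if $\xi_{i,\omega}\le2\rho$.

Fix a set of at most $K$ indices $i$. The number of elements with $\xi_{i,\omega}>2\rho$ for all these indices is binomial, with mean at least
$$N(1-2\rho)^K\ge N\exp(-4\rho K)\ge\sqrt N.$$
By a Chernoff bound, this number is at most $q$ with probability at most $\exp(-\sqrt N/8)$. If it exceeds $q$, the column of one such element is never read, and the corresponding rows all miss that element.

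There are at most $2^q$ sets of indices. The probability of meeting a small cover is therefore at most $1/N+2^q\exp(-\sqrt N/8)=o(1)$, as required. ∎
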